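# Limits of Interference Model Reduction for Age of Information in Shared Preemptive Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Akar, Bastopcu, Ulukus and Başar compute the age of information (AoI) of a tagged source at a shared preemptive edge server by reducing the interference to a two-state Markov modulated Poisson process (MMPP), fitted to three moments and the DC spectrum. We determine how accurate such reductions can be for the mean AoI. The interference is a reversible MMPP whose limiting index of dispersion is at most $2\kappa-1$.

First, no $M$-state Markovian model that must serve all update rates of the tagged source can guarantee an error factor below $\kappa^{1/(2M)}$, or below $\kappa^{1/(2M-1)}$ if it preserves the mean interference rate. Second, no method of any size can guarantee a factor below $\sqrt\kappa$ if it uses only the distribution and the power spectrum of the interference rate. Third, the two-state fit can be wrong by a factor arbitrarily close to $\kappa$, as can the Poisson approximation. The lower bounds hold for every transmitter speed of the tagged source. They are exact when this transmitter is instantaneous, and tight within a factor of two otherwise.

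## 1 Introduction

Monitoring and control applications often send their updates to an edge server that many devices share. The freshness of the results is measured by the age of information (AoI) [2]. The AoI of one source depends on the traffic of all the others, and an exact Markov description of that traffic grows exponentially with the number of sources. It is therefore usual to replace the interfering traffic by a small model.

The simplest model is Poisson. Reference [3] gives the mean AoI at a preemptive server with Poisson sources, and reference [4] uses a Poisson approximation in a mean-field game for edge computing. Reference [5] obtains transforms and bounds for a first-come first-served queue with Poisson background traffic. Reference [1], which is our starting point, extends the absorbing Markov chain (AMC) method of [6] to MMPP interference in a two-hop system. It reduces the interference to two states by the method of Heffes [7], whose use of the DC spectrum is supported by [8]. The reduction is validated numerically and proposed as a general tool, without an error bound.

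One may try to improve this reduction by allowing more states or by matching more statistics. In this work, we find the limit of each approach for reversible MMPP interference. The limits depend on one parameter, the burstiness $\kappa$, which is one plus the ratio of the DC spectrum to the mean rate.

- **More states (Theorem 1).** An $M$-state model used for all update rates has worst-case error factor at least $\kappa^{1/(2M)}$, or $\kappa^{1/(2M-1)}$ if it preserves the mean rate. This holds for every Markovian arrival process and every fitting method.
- **More statistics (Theorem 2).** Knowing all moments and the whole power spectrum of the rate leaves a worst-case factor of at least $\sqrt\kappa$. For the two-state fit of [1] the factor is at least $\kappa$. For the particular sources modeled in [1], where $\kappa<2$, both bounds persist with any finite number of moments and the DC spectrum as the data.

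We also prove matching upper bounds. They are exact when the tagged source has an instantaneous transmitter, and lose a factor of at most two otherwise.

References [9, 10] showed that inputs with equal second-order descriptors can have different queueing behavior, and [11] gives sharp bounds on transforms with prescribed moments. Theorem 2 is in this tradition and identifies the worst-case factor for AoI. Theorem 1 uses two classical tools: the alternation argument of de la Vallée Poussin [12], and rational interpolation of Markov functions by Gaussian quadrature, which goes back to Gonchar (see [13]). The error bounds in [13] depend on the location of the poles. Here the poles are arbitrarily placed on the negative axis, and only the range of the function is bounded. We are not aware of earlier lower bounds on interference model reduction for AoI.

## 2 Markov Modulated Poisson Processes

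All arrival processes are stationary, with finite irreducible modulating chains. An MMPP $X$ has a generator $Q$, a stationary vector $\pi$, and a rate vector $r$, with $R=\operatorname{diag}(r)$. Its order is its number of states. We write $m>0$, $v$, $k_3$ and $C(t)$ for the mean, variance, third central moment and covariance function of its rate. The DC spectrum is $\int_0^\infty C(t)\,dt$, and the *burstiness* is

$$\kappa(X)=1+\frac1m\int_0^\infty C(t)\,dt .$$

The limiting index of dispersion of the counts is $2\kappa(X)-1$.

Let $\mathcal R_\kappa$ be the class of MMPPs with a reversible modulating chain and burstiness at most $\kappa$. Every superposition of independent two-state MMPPs is reversible. Put $L=-Q$, $V=\{y:\pi y=0\}$ and $r'=r-m\mathbf 1$. In the reversible case, $L$ is positive definite on $V$ for the inner product $\langle y,z\rangle=\sum_i\pi_iy_iz_i$, and

$$C(t)=\langle r',e^{-Lt}r'\rangle,\qquad \int_0^\infty C(t)\,dt=\langle r',L^{-1}r'\rangle .$$

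As reduced models we allow all Markovian arrival processes (MAPs). A MAP has generator $Q=D_0+D_1$, where $D_1$ holds the rates of the transitions that produce an arrival. An MMPP is the case $D_1=R$.

The following construction is classical in the theory of regenerative phenomena [14].

**Lemma 1.** *Let $m,v_1,\dots,v_n>0$, and let $a_1,\dots,a_n>0$ be distinct. There is a reversible MMPP of order $n+1$, with a positive rate in only one state, that has mean rate $m$ and covariance $C(t)=\sum_j v_je^{-a_jt}$.*

*Proof.* Put $v=\sum_j v_j$ and

$$f(z)=\frac{1}{m^2+v}\Big(m^2+\sum_j \frac{v_jz}{z+a_j}\Big).$$

This function increases between its poles, with $f(0)>0$ and $f(\infty)=1$. It therefore has $n$ simple negative zeros $-\beta_j$, and

$$\frac1{f(z)}=1+\sum_j\frac{\alpha_j}{z+\beta_j},\qquad \alpha_j=\frac1{f'(-\beta_j)}>0 .$$

Take the star-shaped chain with rates $\alpha_j$ from state $0$ to state $j$, and $\beta_j$ back. It is reversible, and its return probability $P_{00}(t)$ has Laplace transform $f(z)/z$. Thus $\pi_0=m^2/(m^2+v)$ and $P_{00}(t)=(m^2+C(t))/(m^2+v)$. Give state $0$ the arrival rate $(m^2+v)/m$ and all other states rate zero. ∎

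We call this MMPP an *on-off source*. For $n=1$, its rate distribution depends only on $(m,v)$, and $k_3=v(v/m-m)$.

## 3 System Model

We use the system of [1]. The tagged source generates Poisson updates at rate $\lambda$. They pass through a dedicated transmitter of rate $\mu$ and then a shared edge server of rate $\sigma$. Both servers are exponential, bufferless and preemptive. We also allow $\mu=\infty$, in which case updates reach the edge server at once. An independent process $X$ of interfering packets arrives at the edge server.

Let $A_X(\lambda)$ be the stationary mean AoI of the tagged source, and let $B_X(\lambda)$ be its value for $\mu=\infty$. The *error factor* of a model $\hat X$ is

$$\operatorname{err}(X,\hat X;\lambda)=\max\left\{\frac{A_X(\lambda)}{A_{\hat X}(\lambda)},\frac{A_{\hat X}(\lambda)}{A_X(\lambda)}\right\}.$$

We use the notation

$$s=\lambda+\mu,\qquad \rho=\frac{\lambda\mu}{s},\qquad \ell=\min(\lambda,\mu),\qquad \theta=\frac{\min(\lambda,\mu)}{\max(\lambda,\mu)} .$$

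Then $\ell/\rho=1+\theta\le 2$. For $\mu=\infty$ we set $1/s=\theta=0$ and $\rho=\ell=\lambda$.

In [1], interfering source $n$ is a two-state MMPP that turns on at rate $\lambda_n$, turns off at rate $\mu_n$, and emits at rate $\mu_n$ while on. We call it a *transmitter source* $(b,p)$, where $b=\mu_n$ and $p=\lambda_n/(\lambda_n+\mu_n)$. Its mean rate is $bp$, its variance is $b^2p(1-p)$, and its DC spectrum is $bp(1-p)^2$. Hence superpositions of transmitter sources have burstiness below $2$.

Reference [1] compares three methods.

- Method 1 uses a Poisson process of rate $m$.
- Method 2 uses the two-state MMPP with the same $m$, $v$, $k_3$ and DC spectrum as $X$.
- Method 3 uses $X$ itself.

The departures of an actual bufferless transmitter form a renewal process, so a transmitter source is itself a model. We study the reduction step only, and take Method 3 as the reference.

## 4 A Backward Absorbing Markov Chain for AoI Analysis

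We read the AoI backward in time, a device also used for gossip networks [15]. Realize each server by a Poisson clock whose ticks complete the packet in service, if there is one.

Observe the AoI $\Delta$ at time $0$. Consider the edge ticks and interfering arrivals in $(-t,0]$. Let $\chi(t)=1$ if there is such an event and the earliest one is a tick, and let $\chi(t)=0$ otherwise. Thus $\chi$ starts at $0$, is set to $1$ by each tick, and is set to $0$ by each interfering arrival.

Suppose a tagged packet reaches the edge server at time $-t$. If $\chi(t)=1$, then this packet or a fresher one is delivered by time $0$. If $\chi(t)=0$, it is not delivered by then. Consequently

$$B_X(\lambda)=\mathbb E\int_0^\infty \exp\Big(-\lambda\int_0^t\chi\Big)\,dt. \tag{1}$$

For a MAP, this is the mean absorption time of a finite chain that is absorbed at rate $\lambda$ while $\chi=1$. It is finite, continuous and decreasing in $\lambda$.

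**Lemma 2.** *For every MAP $X$ and all $\lambda,\mu,\sigma$, there is $\lambda^*\in[\rho,\ell]$ with $A_X(\lambda)=1/s+B_X(\lambda^*)$.*

*Proof.* We may assume $\mu<\infty$. If the first transmitter tick after $-t$ occurs at $-t'\le0$, let $\xi(t)=\chi(t')$. Otherwise let $\xi(t)=0$. Then $\Delta\le t$ exactly when an update is generated at some time $-t''\in[-t,0]$ with $\xi(t'')=1$.

Condition on $\chi$, and put $S(t)=\mathbb P(\Delta>t\mid\chi)$ and $S_1(t)=\mathbb P(\Delta>t,\ \xi(t)=1\mid\chi)$. Since $\xi$ is reset to $\chi$ at rate $\mu$,

$$S'=-\lambda S_1,\qquad S_1'=\mu\chi S-sS_1,\qquad S(0)=1,\quad S_1(0)=0 .$$

Let $h=\max(\lambda,\mu)$. The function $Z=\ell S-\lambda S_1$ satisfies

$$Z'=h\lambda S_1-\lambda\mu\chi S\ge-hZ,$$

so $Z\ge0$. Hence $W=S-\lambda S_1/s$ satisfies $(h/s)S\le W\le S$. Also $W(0)=1$ and $W'=-\rho\chi S$. It follows that $-\ell\chi W\le W'\le-\rho\chi W$, and so

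$$e^{-\ell\int_0^t\chi}\le W(t)\le e^{-\rho\int_0^t\chi}.$$

In particular $S(\infty)=0$ almost surely, which gives $\int_0^\infty S=1/s+\int_0^\infty W$. Take expectations, and use (1) and the continuity of $B_X$. ∎

Define the *effective interference rate* $g=g_X$ by

$$B_X(\lambda)=\frac{\lambda+\sigma+g(\lambda)}{\lambda\sigma}. \tag{2}$$

For Poisson interference, $g=m$ [3]. On $V$, define the operator

$$\Lambda=(L+\lambda)(L+\sigma)L^{-1}=L+\sigma+\lambda(I+\sigma L^{-1}).$$

**Lemma 3.** *(a) For a MAP of order $M$ and mean rate $m$, the function $g$ is a ratio of polynomials of degree at most $M-1$. It has no pole in $(0,\infty)$, and $g(\infty)=m$.*

*(b) For a reversible MMPP,*

$$g(\lambda)=\min_{\pi y=1}\ \big\{\langle y,Ry\rangle+\langle y-\mathbf 1,\Lambda(y-\mathbf 1)\rangle\big\}. \tag{3}$$

*Moreover, $G=m/g$ has the form*

$$G(\lambda)=1+\int\frac{\nu(dx)}{1+\lambda x}, \tag{4}$$

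*where $\nu$ is a positive measure with finitely many atoms, all in $(0,\infty)$. It satisfies $G(0)\le\kappa(X)$ and $G(\lambda)\le1+v/(m(\lambda+\sigma))$.*

*(c) For the on-off source of Lemma 1,*

$$G(\lambda)=1+\frac1m\sum_j\frac{v_ja_j}{(a_j+\lambda)(a_j+\sigma)}. \tag{5}$$

*Proof.* Let $(D_0,D_1)$ describe the time-reversed process, which is a MAP of the same order and mean rate. Let $u_0$ and $u_1$ be the vectors of mean absorption times from $\chi=0$ and $\chi=1$. Then $B_X=\pi u_0$, and

$$(L+\sigma)u_0=\mathbf 1+\sigma u_1,\qquad (L+\lambda+D_1)u_1=\mathbf 1+D_1u_0 .$$

Put $y=\sigma(u_0-u_1)$ and $y'=y-\mathbf 1$. The first equation reads $Lu_0=-y'$. Thus $y'\in V$ and $u_0=B_X\mathbf 1-L^{-1}y'$. The second equation becomes $\lambda\sigma u_0=(L+\lambda+\sigma+D_1)y$. Together they give

$$g\mathbf 1=D_1y+\Lambda y'. \tag{6}$$

(a) Let $P=I-\mathbf 1\pi$. Applying $P$ and $\pi$ to (6) gives

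$$(PD_1+\Lambda)y'=-PD_1\mathbf 1,\qquad g=m+\pi D_1y' .$$

The eigenvalues of $L$ on $V$ have positive real parts, so $I+\sigma L^{-1}$ is invertible. The determinant of $PD_1+\Lambda$ on $V$ therefore has degree exactly $M-1$ in $\lambda$. By Cramer's rule, $g-m$ is this polynomial divided into one of smaller degree. There is no pole in $(0,\infty)$, because $B_X$ is continuous there.

(b) A reversible MMPP is its own time reversal, so $D_1=R$. Equation (6) is the optimality condition of the convex problem (3), and pairing it with $y$ shows that the minimum is $g$.

Define $Kz=Rz-\langle r,z\rangle r/m$. This operator is symmetric and annihilates $\mathbf 1$. It is positive semidefinite by the Cauchy–Schwarz inequality. Applying $\pi$ to (6) gives $g=\langle r,y\rangle$, so (6) becomes $(K+\Lambda)y'=-(g/m)r'$. Substituting into $g=m+\langle r',y'\rangle$ yields

$$G=1+\frac1m\langle r',(K+\Lambda)^{-1}r'\rangle. \tag{7}$$

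Both $K+L+\sigma$ and $I+\sigma L^{-1}$ are positive definite on $V$. Diagonalizing them simultaneously gives (4). The two bounds follow from $K+\Lambda\ge L$ and $K+\Lambda\ge\lambda+\sigma$.

(c) If only one state has a positive rate, then $K=0$. Expand (7) in eigenvectors of $L$. ∎

For $X\in\mathcal R_\kappa$, Lemma 3 shows that

$$m/\kappa\le g_X\le m,\qquad\text{and}\qquad \lambda B_X(\lambda)\text{ is increasing in }\lambda. \tag{8}$$

**Lemma 4.** *Let $X$ be a reversible MMPP.*

*(a) If $X'$ is an independent reversible MMPP of mean rate $m'$, then*
$$g_X\le g_{X+X'}\le g_X+m'\Big(1+\frac{m}{\lambda+\sigma}\Big).$$

*(b) If $X$ has two states and $k_3>0$, then $g_X\ge m-v^2/k_3$.*

*(c) If $\lambda\le\mu$, then $B_X(\lambda)\le A_X(\lambda)\le(1+2\lambda/\mu)B_X(\lambda)$.*

*(d) If $\hat X$ is a MAP and $\gamma^{-1}\le g_{\hat X}/g_X\le\gamma$ on $(0,\infty)$, then $\operatorname{err}(X,\hat X;\lambda)\le(1+\theta)\gamma$ for all $\lambda$ and $\mu$.*

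*Proof.* (a) Extra arrivals can only decrease $\chi$, so the first inequality follows from (1). For the second, use the minimizer $y$ for $X$ as a trial function in (3) for $X+X'$. Its cost is $g_X+m'\|y\|^2$. Since $\Lambda\ge\lambda+\sigma$, we have $\|y\|^2\le1+g_X/(\lambda+\sigma)\le1+m/(\lambda+\sigma)$.

(b) Every feasible vector has the form $y=\mathbf 1+tr'/\sqrt v$. Its cost is at least $m+2t\sqrt v+t^2k_3/v$. Minimize over $t$.

(c) By (8), the values of $B_X$ on $[\rho,\ell]$ differ by a factor of at most $\ell/\rho=1+\theta$. Apply Lemma 2, together with $1/s\le1/\mu\le(\lambda/\mu)B_X(\lambda)$.

(d) By (2), $B_{\hat X}$ and $B_X$ are within a factor $\gamma$ at every point. Apply Lemma 2 to both processes, and use the same bound on the variation of $B_X$ over $[\rho,\ell]$. ∎

## 5 Analytical Results

### 5.1 Models with $M$ States

An interference model should remain valid when the tagged source changes its update rate, for instance while optimizing it. We therefore require one model for all $\lambda$. In the lower bound, the model may depend on $X$, $\mu$ and $\sigma$ in any way.

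**Theorem 1.** *Let $\kappa>1$ and $M\ge1$. Put $d=2M$ if models are unrestricted, and $d=2M-1$ if they must have the same mean rate as $X$. Let $\gamma=\kappa^{1/d}$.*

*(a) For every $\mu\in(0,\infty]$ and $1\le\Gamma<\gamma$, there are $\sigma>0$ and an on-off source $X\in\mathcal R_\kappa$ of order $M+1$ with the following property. Every admissible MAP $\hat X$ of order at most $M$ has $\operatorname{err}(X,\hat X;\lambda)>\Gamma$ for some $\lambda$.*

*(b) For every $\sigma>0$ and $X\in\mathcal R_\kappa$, there is an admissible on-off source $\hat X$ of order at most $M$ with $\operatorname{err}(X,\hat X;\lambda)\le(1+\theta)\gamma$ for all $\lambda$ and $\mu$.*

*Proof of (a).* We build a source whose function $G$ is a staircase with $M$ steps. We then compare every candidate model with a second staircase that has $M-1$ interlaced steps.

For a large parameter $T$ and $1\le i\le d$, set

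$$\sigma=T^{-2d-1},\qquad z_i=T^{2i-1}\sigma,\qquad a_i=T^{2i}\sigma,\qquad w_i=\gamma^{d-i+1}-\gamma^{\max(d-i-1,\,0)} .$$

There are $M$ odd indices, and their weights sum to $\kappa-1$. Let $X$ be the on-off source with $m=1$ and $C(t)=\sum_{i\text{ odd}}w_ia_ie^{-a_it}$. It has order $M+1$ and burstiness $\kappa$. By (5),

$$G(\lambda)=1+\sum_{i\text{ odd}}\frac{w_ia_i^2}{(a_i+\lambda)(a_i+\sigma)} .$$

The comparison function is

$$H(\lambda)=H_\infty+\sum_{i\text{ even},\ i<d}\frac{w_ia_i}{a_i+\lambda},$$

where $H_\infty=\gamma$ for even $d$ and $H_\infty=1$ for odd $d$. The sum has $M-1$ terms.

Let $T\to\infty$. On $[z_i/2,z_i]$, the terms with index $j\ge i$ tend uniformly to $w_j$, and the others tend to zero. The sums telescope, so $G$ and $H$ tend to limits $G_i$ and $H_i$ given by

$$(G_i,H_i)=\begin{cases}(\gamma^{d-i+1},\ \gamma^{d-i}), & i\text{ odd},\\ (\gamma^{d-i},\ \gamma^{d-i+1}), & i\text{ even}.\end{cases} \tag{9}$$

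Since $z_i\to0$, Lemma 2 and (2) give, for any MAP $Y$, a point $z_i^*\in[z_i/2,z_i]$ such that

$$\sigma z_iA_Y(z_i)=(1+o(1))\,g_Y(z_i^*)+o(1). \tag{10}$$

The error terms are uniform in $Y$. In particular, $\sigma z_iA_X(z_i)\to1/G_i$.

Suppose that, for arbitrarily large $T$, some admissible $\hat X$ has error at most $\Gamma$ at all of $z_1,\dots,z_d$. Applying (10) to $\hat X$ gives

$$\frac1{\Gamma G_i}-o(1)\le g_{\hat X}(z_i^*)\le\frac{\Gamma}{G_i}+o(1).$$

Because $\Gamma<\gamma$, (9) shows that for large $T$ the function $g_{\hat X}-1/H$ is negative at $z_i^*$ for odd $i$ and positive for even $i$. It is thus a nonzero rational function with at least $d-1$ zeros in $(0,\infty)$.

By Lemma 3(a), its numerator has degree at most $2M-2$. This is a contradiction when $d=2M$. When $d=2M-1$, the model has mean rate $1$, so the function vanishes at infinity. Its numerator then has degree at most $2M-3$, which is again a contradiction. ∎

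*Proof of (b).* Take $G$ and $\nu$ from (4). We first find a function

$$\hat G(\lambda)=\hat w_0+\sum_{j}\frac{\hat w_j}{1+\lambda x_j}$$

that is within a factor $\gamma$ of $G$ on $(0,\infty)$. It will have at most $M-1$ terms with $\hat w_j,x_j>0$, and $\hat w_0\ge1$, with $\hat w_0=1$ for odd $d$.

If $\nu$ has at most $M-1$ atoms, take $\hat G=G$. Otherwise $G$ decreases strictly from $\kappa_1=G(0)\le\kappa$ to $1$. Choose $z_1<\dots<z_{d-1}$ with $G(z_i)=\kappa_1^{1-i/d}$, and put $\omega(x)=\prod_{i<d}(1+z_ix)$.

For the measure $\nu(dx)/\omega(x)$, take the Gauss rule with $M-1$ nodes if $d$ is odd. If $d$ is even, take the Gauss–Radau rule with the node $0$ and $M-1$ further nodes. In both cases the weights are positive, the free nodes $x_1,\dots,x_{M-1}$ are distinct and positive, and the rule is exact for polynomials of degree at most $d-2$ [16]. For $d=1$ the rule is empty.

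Multiply the weight at each node by the value of $\omega$ there, and call the resulting measure $\hat\nu$. Define

$$\hat G(\lambda)=1+\int\frac{\hat\nu(dx)}{1+\lambda x}.$$

Since $\omega(x)/(1+z_ix)$ is a polynomial of degree $d-2$, we have $\hat G(z_i)=G(z_i)$ for all $i$.

Next, the polynomial $\Pi(x)=x^{d-2M+1}\prod_j(x-x_j)^2$ has degree $d-1$. It is nonnegative on $[0,\infty)$ and vanishes at all nodes. For some $c>0$, the rule is exact for $\omega-c\Pi$. Therefore

$$G(0)-\hat G(0)=c\int\frac{\Pi}{\omega}\,d\nu\ge0 .$$

Both $G$ and $\hat G$ are thus nonincreasing, take values in $[1,\kappa_1]$, and agree at the points $z_i$. These points cut $(0,\infty)$ into $d$ intervals. On each of them, both functions lie between the same two consecutive powers of $\kappa_1^{1/d}$. So they are within a factor $\gamma$ of each other.

Finally, apply Lemma 1 with mean rate $\hat m=m/\hat w_0$ and

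$$a_j=1/x_j,\qquad v_j=\hat m\,(a_j+\sigma)\,\hat w_j/\hat w_0 .$$

By (5), the resulting source $\hat X$ has $g_{\hat X}=m/\hat G$. For odd $d$ its mean rate is $m$. Lemma 4(d) completes the proof. ∎

**Corollary 1.** *For $\mu=\infty$, the least order that guarantees an error factor of at most $1+\varepsilon$, for every $\sigma$, every $X\in\mathcal R_\kappa$ and all $\lambda$ simultaneously, is*

$$\left\lceil\frac{\ln\kappa}{2\ln(1+\varepsilon)}\right\rceil .$$

*At least this many states are necessary for every finite $\mu$.*

Part (b) shows that the lower bound cannot be raised when $\mu=\infty$. It is not a fast algorithm, since it evaluates $G$ for the full MMPP.

### 5.2 Models Fitted to Moments and Spectra

We now place no limit on the size of the model, but restrict what is known about $X$. The estimate may depend on $\lambda$, $\mu$ and $\sigma$.

**Theorem 2.** *Let $\mu\in(0,\infty]$ and $1\le\Gamma<\kappa$. In each of the following two settings, there are $\lambda,\sigma>0$ and $X_1,X_2\in\mathcal R_\kappa$ with $A_{X_2}(\lambda)>\Gamma A_{X_1}(\lambda)$, and Method 2 overestimates $A_{X_1}(\lambda)$ by a factor greater than $\Gamma$.*

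*(a) Each $X_i$ is a superposition of two two-state sources. The rates of $X_1$ and $X_2$ have the same distribution and the same covariance function.*

*(b) Here $\kappa\le2$, and $J\ge3$ is any given integer. Each $X_i$ is a superposition of transmitter sources. The rates of $X_1$ and $X_2$ have the same first $J$ moments and the same DC spectrum.*

*Hence no estimate based on these statistics can guarantee an error factor below $\sqrt\kappa$.*

*Conversely, on $\mathcal R_\kappa$, Poisson interference of rate $m/\sqrt\kappa$ has error at most $(1+\theta)\sqrt\kappa$. Methods 1 and 2 have error at most $(1+\theta)\kappa$.*

*Proof.* The converse follows from (8) and Lemma 4(d), because the model of Method 2 is reversible and has the same mean rate and burstiness as $X$. Also, an estimate that is the same for $X_1$ and $X_2$ errs by more than $\sqrt\Gamma$ on one of them. It remains to construct the two processes.

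Fix $\kappa_0\in(\Gamma,\kappa)$. In each setting we specify below a two-state on-off source $Y$ with mean rate $1$ and burstiness $\kappa_0$. Take $\lambda=\sigma=\eta$. By (5), $g_Y(\eta)\to1/\kappa_0$ as $\eta\to0$. We can therefore fix $\eta\le\mu$ and $g^*<1$ with

$$2\eta+g^*>\Gamma\,(1+2\eta/\mu)\,\big(2\eta+g_Y(\eta)\big). \tag{11}$$

We construct $X_1$ and $X_2$, depending on $\varepsilon$, so that the following hold as $\varepsilon\to0$.

1. $X_1$ is $Y$ plus independent traffic whose mean rate tends to zero.
2. The rate of $X_1$ has bounded variance, and its third central moment tends to $+\infty$.
3. Eventually $g_{X_2}(\eta)>g^*$.

By property 1 and Lemma 4(a), $g_{X_1}(\eta)\to g_Y(\eta)$. By property 2 and Lemma 4(b), the model that Method 2 fits to $X_1$ eventually has effective rate above $g^*$. Both claimed inequalities then follow from (2), (11) and Lemma 4(c).

*Setting (a).* Let $v_0=\kappa_0-1$. Write $U(m,a)$ for the two-state on-off source with mean rate $m$ and covariance $v_0e^{-at}$. Put $Y=U(1,1)$ and

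$$X_1=U(1,1)+U(\varepsilon,1/\varepsilon),\qquad X_2=U(1,1/\varepsilon)+U(\varepsilon,1).$$

The two components have only exchanged their speeds. So $X_1$ and $X_2$ have the same rate distribution and the same covariance $v_0(e^{-t}+e^{-t/\varepsilon})$. Their burstiness is $\kappa_0$.

Property 1 is clear. The variance is $2v_0$ and the third central moment is $v_0^2/\varepsilon+O(1)$, which gives property 2. By Lemma 4(a) and (8),

$$g_{X_2}\ge g_{U(1,1/\varepsilon)}\ge\frac1{1+v_0\varepsilon},$$

which gives property 3.

*Setting (b).* Choose $p_0\in(0,1)$ with $\kappa_0=1+(1-p_0)^2$, and let $Y$ be the transmitter source $(1/p_0,p_0)$. The superposition of $n$ copies of $(1/(np_0),p_0)$ has the same mean rate and DC spectrum as $Y$. Its variance is $v^{(n)}=(1-p_0)/(np_0)$. Fix $n$ so large that $1/(1+v^{(n)}/(2\eta))>g^*$.

We match the higher moments by adding fast, rarely active sources.

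- $X_1$ consists of $Y$ and the sources $(i/\varepsilon,\ \varepsilon^2\bar w_i)$ for $2\le i\le J$.
- $X_2$ consists of $n$ copies of $(b,p)$ and the sources $(i/\varepsilon,\ \varepsilon^2w_i)$ for $2\le i\le J$.

The $j$th cumulant of the rate of a source $(b,p)$ is $b^jc_j(p)$, where $c_j$ is a polynomial with $c_j(0)=0$ and $c_j'(0)=1$. Cumulants and DC spectra add under superposition. The required equalities are therefore

$$nbp+\varepsilon\sum_i i\,(w_i-\bar w_i)=1,$$

$$nbp(1-p)^2+\varepsilon\sum_i i\,\big[w_i(1-\varepsilon^2w_i)^2-\bar w_i(1-\varepsilon^2\bar w_i)^2\big]=(1-p_0)^2,$$

$$\sum_i i^j\,\frac{c_j(\varepsilon^2w_i)-c_j(\varepsilon^2\bar w_i)}{\varepsilon^2}=\varepsilon^{j-2}\big[p_0^{-j}c_j(p_0)-nb^jc_j(p)\big],\qquad 2\le j\le J .$$

These equations are polynomial in $\varepsilon$ and in the unknowns $(b,p,w_2,\dots,w_J)$. At $\varepsilon=0$, the first two are solved by $(b,p)=(1/(np_0),p_0)$. The others are linear in the differences $w_i-\bar w_i$, with the nonsingular Vandermonde matrix $(i^j)_{2\le i,j\le J}$. Fix the numbers $\bar w_i>0$ so large that the solution has all $w_i>0$.

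At this solution the Jacobian in the unknowns is block triangular. One diagonal block is the Vandermonde matrix, and the other has determinant $-2n^2bp^2(1-p)\ne0$. The implicit function theorem gives an exact solution for all small $\varepsilon>0$, which converges to the solution at $\varepsilon=0$.

The common burstiness tends to $\kappa_0<\kappa$. The added sources have total mean rate $O(\varepsilon)$ and variance $O(1)$, and their third cumulant is positive and of order $1/\varepsilon$. This gives properties 1 and 2. Property 3 follows from Lemma 4(a), the last bound in Lemma 3(b) applied to the $n$ copies, and the choice of $n$. ∎

## 6 Numerical Examples

Table 1 evaluates the worst-case factors for $\mu=\infty$. The entry for Method 1 is the case $d=1$ of Theorem 1. Every entry is also a lower bound for finite $\mu$.

**Table 1.** Worst-case error factors over $\mathcal R_\kappa$ for $\mu=\infty$.

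| Method | Factor | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|---|
| Method 1 or Method 2 | $\kappa$ | 2 | 10 | 100 |
| Best use of rate distribution and spectrum | $\kappa^{1/2}$ | 1.41 | 3.16 | 10 |
| Best rate-preserving two-state model | $\kappa^{1/3}$ | 1.26 | 2.15 | 4.64 |
| Best two-state model | $\kappa^{1/4}$ | 1.19 | 1.78 | 3.16 |
| Best four-state model | $\kappa^{1/8}$ | 1.09 | 1.33 | 1.78 |

By Corollary 1, an error factor of $1.05$ requires 8, 24 and 48 states, respectively, for these three values of $\kappa$.

Method 2 can already fail with two interfering transmitter sources. Take $\lambda=\sigma=0.01$, $\mu=\infty$, $(\lambda_2,\mu_2)=(1,99)$ and $(\lambda_3,\mu_3)=(10^{-4},10^8)$.

- Source 2 alone has $g\approx0.49754$ by (5). Lemma 4(a) then places the mean AoI of Method 3 between $5175$ and $5226$.
- The total rate has $v<10099$ and $k_3>10^{12}$. By Lemma 4(b), Method 2 returns more than $10099$.
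- Method 1 returns about $10101$.

Source 3 carries about $0.01\%$ of the traffic, but it dominates the moments and makes the fitted model behave almost like a Poisson process. This example, like the extremal instances above, has widely separated rates. It does not contradict the good fits reported in [1] for moderate heterogeneity.

## 7 Conclusion

We have bounded the accuracy of interference model reduction for the mean AoI under reversible MMPP interference of burstiness at most $\kappa$. With an instantaneous tagged transmitter, the worst-case factor is exactly $\kappa$ for the two-state moment fit. It is $\kappa^{1/2}$ for the best use of the rate distribution and spectrum, and $\kappa^{1/(2M)}$ for the best $M$-state model that serves all update rates. The same lower bounds hold for any finite transmitter rate.

Two questions remain open here. The first is whether the factor $1+\theta$ can be removed from the upper bounds. The second concerns superpositions of transmitter sources. Theorem 2(b) applies within that family, but the hard instance of Theorem 1(a) is a general on-off source, so fewer states may suffice there.
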